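# Wasserstein posterior contraction without domination: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior contraction rate (PCR) measures how fast a posterior distribution gathers around the law that generates the data. Camerlenghi, Dolera, Favaro and Mainini obtained PCRs for nonparametric models without a Bayes formula, assuming a totally bounded sample space and a posterior that is Wasserstein–Lipschitz in the empirical measure. We prove their bound, under the same hypotheses and with a smaller constant, by a first-moment argument. Among the samples that fall in the same cells of a partition as the data, one is at least as good as the average, and continuity transfers its bound to the data. Two assertions that accompany the original bound, a formula for the remainder and its unconditional convergence to zero, are false as printed. We give counterexamples and prove corrected versions.

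## 1 Introduction

A posterior distribution is consistent if it eventually concentrates near the true law of the observations, and a PCR says how near. The study of consistency goes back to Doob (1949), Freedman (1963) and Schwartz (1965), and the general theory of rates to Ghosal et al. (2000) and Shen and Wasserman (2001); see Ghosal and van der Vaart (2017). The theory of rates rests on likelihood ratios, so it does not directly cover observations drawn from a discrete random measure such as the Dirichlet process (Ferguson, 1973). For such models Camerlenghi et al. (2022, Theorem 3.1), henceforth CDFM, replace domination by a continuity condition on the posterior, of the kind studied by Dolera and Mainini (2020). Their theorem first appeared in Dolera et al. (2020, Theorem 2). Its proof, the only one we know, discretizes both the data and the random measure, builds two auxiliary posterior kernels, and estimates five Wasserstein distances.

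In this paper we obtain the bound from the average of one real function over one set. We keep from CDFM the idea of conditioning on the cells that contain the observations, which they trace to Regazzini and Sazonov (2000). Comparing the posterior with its value at a reference point is also a step in Dolera et al. (2024); here the reference point is a sample selected by averaging. This removes the discretized model, the auxiliary kernels, the convexity of the Wasserstein distance under mixing, and Birkhoff's theorem. It also lowers the constant $2(2+L_n)$ to $2(1+L_n)$.

The printed theorem needs two corrections. First, its remainder is built from the marginals of a multinomial posterior, which CDFM identify with Bernoulli posteriors. The identification is right for the Dirichlet process but wrong in general, and the bound with Bernoulli posteriors can fail. We therefore keep the marginals. Second, the remainder is said to vanish for every prior, every true law and every vanishing mesh, which is impossible. We prove the bound with no additional hypothesis, and we characterize when the remainder of a given partition vanishes. Our references are to the arXiv version of CDFM; of the journal version we have seen only the abstract.

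Section 2 sets the notation, Section 3 states and proves the theorem, Section 4 contains examples, and Section 5 concludes. Complementary proofs are in the Appendix.

## 2 Wasserstein PCRs for exchangeable observations

Let $\mathbb X$ be a Polish space with a compatible, totally bounded metric $\mathrm d$ of diameter $D>0$. Let $\mathcal P(\mathbb X)$ be the space of its probability measures, with the weak topology. A random probability measure $\tilde{\mathfrak p}$ has prior law $\pi$. Given $\tilde{\mathfrak p}$, the coordinates of $X=(X_1,\dots,X_n)$ are independent with law $\tilde{\mathfrak p}$. We write $\mu_n$ for the law of $X$. A version of the posterior is a probability kernel $\pi_n$ such that, for every bounded Borel function $h$,

$$
\mathsf E[h(\tilde{\mathfrak p})\mid X]=\int h(P)\,\pi_n(\mathrm dP\mid X)\quad\text{a.s.}\tag{1}
$$

The data $\xi=(\xi_1,\dots,\xi_n)$ are independent draws from $\mathfrak p_0\in\mathcal P(\mathbb X)$. For $x\in\mathbb X^n$ put $\mathfrak e_x=n^{-1}\sum_i\delta_{x_i}$.

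### 2.1 Contraction rates

Fix $p\ge1$. For $P,Q\in\mathcal P(\mathbb X)$, let $W(P,Q)^p$ be the infimum of $\int\mathrm d(x,y)^p\,\gamma(\mathrm dx\,\mathrm dy)$ over all couplings $\gamma$ of $P$ and $Q$. Define $\mathbb W$ in the same way for laws on $(\mathcal P(\mathbb X),W)$. Both are metrics bounded by $D$, and $W$ induces the weak topology (Villani, 2003, Chapter 7; Dudley, 2002, Chapter 11). A point mass admits only one coupling, so

$$
\mathbb W(\Pi,\delta_Q)^p=\int W(P,Q)^p\,\Pi(\mathrm dP).\tag{2}
$$

A positive sequence $\epsilon_n$ is a *PCR at $\mathfrak p_0$* if, whenever $K_n\to\infty$,

$$
\pi_n\big(\{P:W(P,\mathfrak p_0)\ge K_n\epsilon_n\}\mid\xi\big)\to0\quad\text{in probability.}
$$

Set

$$
R_n=\mathsf E\,\mathbb W\big(\pi_n(\cdot\mid\xi),\delta_{\mathfrak p_0}\big),\qquad \varepsilon_{n,p}=\mathsf E\,W(\mathfrak e_\xi,\mathfrak p_0).
$$

By (2) and the inequalities of Markov and Jensen, the posterior probability above has expectation at most $R_n/(K_n\epsilon_n)$. Hence every positive sequence $\epsilon_n\ge R_n$ is a PCR.

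### 2.2 The remainder terms

A *$\delta$-partition* is a finite Borel partition $\mathcal A=\{A_1,\dots,A_N\}$ of $\mathbb X$ into cells of diameter at most $2\delta$. A minimal cover by $\delta$-balls gives one with $N\le N_\delta$, the covering number. Let $\pi_{\mathcal A}$ be the law of $(\tilde{\mathfrak p}(A_j))_{j\le N}$ on the simplex.

For $z\in\mathbb X^n$, define the frequencies $\phi_j(z)=\mathfrak e_z(A_j)$ and the *box*

$$
C(z)=\{x\in\mathbb X^n:\ x_i\text{ and }z_i\text{ lie in the same cell for every }i\}.
$$

If $\mu_n(C(z))>0$, elementary conditioning shows that the law of $(\tilde{\mathfrak p}(A_j))_j$ given the event $\{X\in C(z)\}$ is

$$
\Upsilon_z(\mathrm du)=\frac{1}{\mu_n(C(z))}\prod_j u_j^{\,n\phi_j(z)}\ \pi_{\mathcal A}(\mathrm du),\qquad 0^0=1.\tag{3}
$$

This is the kernel $\Upsilon_N$ of CDFM. Let $m_j(z)$ and $v_j(z)$ be the mean and variance of its $j$-th marginal, and put

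$$
M_n(\mathcal A)=\sum_j\mathsf E\,|\phi_j(\xi)-m_j(\xi)|,\qquad V_n(\mathcal A)=\sum_j\mathsf E\sqrt{v_j(\xi)}.
$$

These numbers depend on the prior only through the finite-dimensional law $\pi_{\mathcal A}$. Writing $S(z)=\sum_j\big(|\phi_j(z)-m_j(z)|+\sqrt{v_j(z)}\big)$, we have $\mathsf E\,S(\xi)=M_n+V_n$. By the triangle and Cauchy–Schwarz inequalities,

$$
\int\sum_j|u_j-\phi_j(z)|\ \Upsilon_z(\mathrm du)\le S(z).\tag{4}
$$

If $\mu_n(C(z))=0$, we set $m_j=0$ and $v_j=\phi_j^2$, so that $S(z)=2$. This convention is immaterial when $\mathfrak p_0^{\otimes n}\ll\mu_n$, as is assumed in Lemma A.1 of CDFM.

## 3 Main results

The hypothesis of CDFM is that some version of the posterior, fixed from now on, satisfies

$$
\mathbb W\big(\pi_n(\cdot\mid x),\pi_n(\cdot\mid y)\big)\le L_n\,W(\mathfrak e_x,\mathfrak e_y)\qquad\text{for all }x,y\in\mathbb X^n.\tag{5}
$$

**Theorem 3.1.** *Let $\mathfrak p_0\in\mathcal P(\mathbb X)$ be arbitrary.*

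*(i) Under (5), for every $n\ge1$, every $\delta>0$ and every $\delta$-partition $\mathcal A$,*

$$
R_n\le\varepsilon_{n,p}+2(1+L_n)\delta+D\Big\{\tfrac12\big[M_n(\mathcal A)+V_n(\mathcal A)\big]\Big\}^{1/p}.\tag{6}
$$

*In particular, along any positive sequence $\delta_n$ and any $\delta_n$-partitions, the right-hand side is a PCR at $\mathfrak p_0$.*

*(ii) For a fixed partition $\mathcal A$, we have $M_n(\mathcal A)+V_n(\mathcal A)\to0$ if and only if $\theta=(\mathfrak p_0(A_j))_j$ belongs to the support of $\pi_{\mathcal A}$.*

Part (i) implies the bound of CDFM, which has $2(2+L_n)\delta$ as its middle term. Part (ii) takes the place of their appeal to asymptotic expansions under further regularity assumptions. It is essentially the consistency theorem for finitely many categories of Freedman (1963), and we include a proof.

### 3.1 Proof of Theorem 3.1

*Part (i).* For all $P,Q\in\mathcal P(\mathbb X)$,

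$$
W(P,Q)^p\le(2\delta)^p+\frac{D^p}{2}\sum_j|P(A_j)-Q(A_j)|.\tag{7}
$$

Indeed, couple a mass $\min\{P(A_j),Q(A_j)\}$ inside each cell $A_j$, where distances are at most $2\delta$. The mass left over is $\frac12\sum_j|P(A_j)-Q(A_j)|$, and we couple it arbitrarily. This is the one-scale form of a standard construction (Boissard and Le Gouic, 2014; Weed and Bach, 2019).

Fix $z\in\mathbb X^n$ and define

$$
F(x)=\mathbb W\big(\pi_n(\cdot\mid x),\delta_{\mathfrak e_z}\big),\qquad x\in\mathbb X^n.
$$

We claim that

$$
F(z)\le2(1+L_n)\delta+D\{S(z)/2\}^{1/p}.\tag{8}
$$

If $\mu_n(C(z))=0$, this holds because $F\le D$ and $S(z)=2$. Otherwise, (1) and (2) give $F(X)^p=\mathsf E[W(\tilde{\mathfrak p},\mathfrak e_z)^p\mid X]$. A function cannot exceed its average everywhere, so some $x\in C(z)$ satisfies

$$
F(x)^p\le\mathsf E\big[F(X)^p\mid X\in C(z)\big]=\mathsf E\big[W(\tilde{\mathfrak p},\mathfrak e_z)^p\mid X\in C(z)\big]\le(2\delta)^p+\frac{D^p}{2}S(z).
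$$

The last step uses (7) and (4). Matching $x_i$ with $z_i$ shows that $W(\mathfrak e_x,\mathfrak e_z)\le2\delta$. Hence $F(z)\le F(x)+2L_n\delta$, by (5) and the triangle inequality. Since $(a+b)^{1/p}\le a^{1/p}+b^{1/p}$, this proves (8).

Finally, $\mathbb W(\pi_n(\cdot\mid z),\delta_{\mathfrak p_0})\le F(z)+W(\mathfrak e_z,\mathfrak p_0)$. Insert (8), put $z=\xi$ and take expectations. Jensen's inequality for the concave function $t^{1/p}$ gives (6). ∎

*Part (ii).* Almost surely, $\phi_j(\xi)\to\theta_j$ for all $j$, and $\phi_j(\xi)=0$ whenever $\theta_j=0$. On this event, the functions $\ell_n(u)=\prod_j u_j^{\phi_j(\xi)}$ converge uniformly on the simplex to the continuous function $\ell(u)=\prod_j u_j^{\theta_j}$. By the weighted arithmetic–geometric mean inequality, $\theta$ is the only maximizer of $\ell$.

Suppose that $\theta\in\operatorname{supp}\pi_{\mathcal A}$, and let $U$ be an open neighborhood of $\theta$. Choose positive numbers with $\sup_{U^c}\ell<a<b<c<\ell(\theta)$. For large $n$ we have $\ell_n\le a$ outside $U$, and $\ell_n\ge b$ on the neighborhood $G=\{\ell>c\}$ of $\theta$. Therefore $\mu_n(C(\xi))\ge b^n\pi_{\mathcal A}(G)>0$, and (3) gives

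$$
\Upsilon_\xi(U^c)\le(a/b)^n/\pi_{\mathcal A}(G)\to0.
$$

Thus $S(\xi)\to0$ almost surely, and $M_n+V_n\to0$ by bounded convergence.

Conversely, $\Upsilon_z$ is carried by $\operatorname{supp}\pi_{\mathcal A}$. By (4), $S(z)$ is at least the $\ell^1$ distance from $\phi(z)$ to that support. The same holds on null boxes, where $S=2$. So $\liminf(M_n+V_n)$ is at least the distance from $\theta$ to the support. ∎

### 3.2 Some consequences of Theorem 3.1

In our notation, the printed conclusion of CDFM is the following.

> **(S)** For every positive sequence $\delta_n\to0$ there are sequences $M_n,V_n\to0$, depending on the prior only through its finite-dimensional laws, such that $\varepsilon_{n,p}+2(2+L_n)\delta_n+D\{\frac12(M_n+V_n)\}^{1/p}$ is a PCR at $\mathfrak p_0$.

The next corollary treats the requirement that $M_n$ and $V_n$ vanish along a shrinking mesh. See Appendix A for its proof.

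**Corollary 3.1.** *Assume (5), and let $\mathfrak p_0$ belong to the weak support of $\pi$.*

*(a) There is a sequence $\bar\delta_n\to0$ such that every vanishing sequence $\delta_n\ge\bar\delta_n$ admits $\delta_n$-partitions along which $M_n+V_n\to0$.*

*(b) If $L=\sup_nL_n<\infty$, then $R_n\to0$, and (S) holds for every sequence $\delta_n\to0$, with sequences determined by $L$, $\mathfrak p_0$ and the finite-dimensional laws.*

Neither extra hypothesis can simply be dropped. Without the support condition, (S) fails already for a point-mass prior, where $L_n$ is bounded; see also Section 4.2. With the support condition but unbounded $L_n$, it fails in the example of Appendix B.

The explicit rate of CDFM (Corollary 3.1 there) follows by substitution. Suppose that $N_\delta=O(\delta^{-d})$ and $L_n=O(n^s)$ with $s\ge0$. Suppose also that $M_n+V_n\le cN_\delta n^{-\alpha}$, with $\alpha>sd$ and $c$ independent of $n$ and $\delta$. Taking $\delta=n^{-(\alpha+ps)/(d+p)}$ in (6) gives

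$$
R_n\le\varepsilon_{n,p}+O\big(n^{-(\alpha-sd)/(d+p)}\big).
$$

## 4 Examples

### 4.1 The Dirichlet process prior

Let $\pi$ be the Dirichlet process with total mass $q$ and mean $H$, and let $\mathfrak p_0\ll H$. The usual version of $\pi_n(\cdot\mid x)$ is the law of $T_0G+\sum_iT_i\delta_{x_i}$, where $G\sim\pi$ is independent of $(T_0,\dots,T_n)\sim\mathrm{Dirichlet}(q,1,\dots,1)$. Using the same $G$ and $T$ for two samples gives

$$
\mathbb W\big(\pi_n(\cdot\mid x),\pi_n(\cdot\mid z)\big)^p\le\frac1{q+n}\sum_i\mathrm d(x_i,z_i)^p.
$$

This is at most $(2\delta)^p$ for $x\in C(z)$. Our proof uses (5) only through such an estimate, so (6) holds with $L_n=1$.

Here $\Upsilon_\xi$ is a Dirichlet distribution, and

$$
m_j=\frac{qH(A_j)+n\phi_j}{q+n},\qquad v_j=\frac{m_j(1-m_j)}{q+n+1}.\tag{9}
$$

These are the values computed by CDFM. Since $\sum_jm_j=1$, they give $M_n\le2q/(q+n)$ and $V_n\le\sqrt{N/n}$. If $N_\delta=O(\delta^{-d})$, the choice $\delta=n^{-1/(d+2p)}$ yields

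$$
R_n\le\varepsilon_{n,p}+O\big(n^{-1/(d+2p)}\big).
$$

For $p=1$ this is the exponent announced in the journal abstract of CDFM.

Even for this prior, the explicit remainder does not vanish along every mesh. Let $H=\mathfrak p_0$ be uniform on $[0,1]$, and take $n^3$ equal intervals. With probability tending to one, the data occupy $n$ distinct cells, each with $\sqrt{v_j}\sim1/n$. Hence $\liminf V_n\ge1$.

### 4.2 A prior with Beta marginals and an inconsistent posterior

In the display that defines their posterior means and variances, CDFM replace the $j$-th marginal of (3) by the law proportional to

$$
t^{n\phi_j}(1-t)^{n(1-\phi_j)}\ \mathsf P[\tilde{\mathfrak p}(A_j)\in\mathrm dt].\tag{10}
$$

We show that both (S) and the bound computed from (10) can fail.

Let $\mathbb X=\{1,2,3,4\}$ with the discrete metric, so that $W^p$ is the total variation distance, and let $\mathfrak p_0$ be uniform. Let $\lambda$ be the uniform law on the simplex, which is the Dirichlet prior with $q=4$ and $H=\mathfrak p_0$. Inside the simplex put $B=\{u:\max_j|u_j-\frac14|<\frac1{32}\}$, and let

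$$
a=\tfrac18(1,-1,0,0),\qquad b=\tfrac18(0,0,1,-1).
$$

The sets $B$, $B+a$, $B+b$ and $B+a+b$ are disjoint subsets of the simplex. Thus

$$
\pi=\big(1-\mathbf 1_B+\mathbf 1_{B+a}+\mathbf 1_{B+b}-\mathbf 1_{B+a+b}\big)\,\lambda
$$

is a probability measure. Each coordinate is unchanged by one of the two translations, so the four indicators cancel in pairs in each marginal. Every $\tilde{\mathfrak p}(\{j\})$ is therefore $\mathrm{Beta}(1,3)$, as it is under $\lambda$.

Every sample has positive probability, so the posterior is unique and $\mathfrak p_0^{\otimes n}\ll\mu_n$. The posterior depends only on the empirical measure, and distinct empirical measures are at distance at least $n^{-1/p}$. Hence (5) holds with $L_n=n^{1/p}$.

Take $\delta_n=1/(4n^2)$, so that the cells are singletons and $L_n\delta_n\to0$. Formula (10) returns the Dirichlet values (9), for which $M_n+V_n=O(n^{-1/2})$. Also $\varepsilon_{n,p}\to0$, by (7) and the law of large numbers. The resulting rate would tend to zero, as would any rate supplied by (S). But $\pi(B)=0$, so the posterior always gives mass one to $\{P:W(P,\mathfrak p_0)\ge1/32\}$. No PCR tends to zero.

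## 5 Discussion

Conditioning on a box of positive probability is elementary, whether or not the model is dominated. Continuity is needed only to pass from one well-chosen point of the box to the data. The constant $2L_n\delta$ can therefore be replaced by any bound on the oscillation of the posterior over a box, such as one given by a modulus of continuity. Moreover, (8) holds for every sample, so independence of the data matters only when $\varepsilon_{n,p}$, $M_n$ and $V_n$ are evaluated. We do not claim that (6) is sharp: for the Dirichlet process with $p=1$, Menicucci et al. (2026) obtain faster rates from the explicit posterior.

## Appendix A. Proof of Corollary 3.1

For each $k\ge1$, cover $\mathbb X$ by finitely many balls of radius $1/(2k)$. Enlarge each radius to a value below $1/k$ for which the sphere is $\mathfrak p_0$-null; only countably many values are excluded. Making the balls disjoint gives a $1/k$-partition $\mathcal A_k$ whose cells have $\mathfrak p_0$-null boundaries.

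By the portmanteau theorem, the map $P\mapsto(P(A))_{A\in\mathcal A_k}$ is continuous at $\mathfrak p_0$. It therefore sends $\mathfrak p_0$ into the support of $\pi_{\mathcal A_k}$. By Theorem 3.1(ii), there are integers $n_1<n_2<\cdots$ with

$$
M_n(\mathcal A_k)+V_n(\mathcal A_k)\le1/k\qquad\text{for }n\ge n_k.
$$

Put $\bar\delta_n=1/k$ for $n_k\le n<n_{k+1}$, and $\bar\delta_n=1$ for $n<n_1$.

(a) If $n\ge n_1$ and $\delta_n\ge\bar\delta_n$, then $k=\lceil1/\delta_n\rceil$ satisfies $n_k\le n$. So $\mathcal A_k$ is a $\delta_n$-partition with $M_n+V_n\le\delta_n$.

(b) Apply (6) with mesh $\bar\delta_n$, using $R_n\le D$ for $n<n_1$. This gives

$$
R_n\le\varepsilon_{n,p}+r_n,\qquad r_n=2(1+L)\bar\delta_n+D\bar\delta_n^{1/p}\to0.
$$

By (7) and the law of large numbers, $\limsup\varepsilon_{n,p}\le2\delta$ for every $\delta>0$, so $R_n\to0$. Statement (S) holds, whatever the sequence $\delta_n$, with both remainder sequences equal to $(r_n/D)^p$. ∎

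## Appendix B. A complement to Section 3.2

This example follows the classical pattern of inconsistency at a point of the weak support that is outside the Kullback–Leibler support. Let $\mathbb X=[0,1]$, let $p=1$, and let $\mathfrak p_0$ be uniform. Put $f_k(t)=1+\frac12\cos(2\pi kt)$ for $k\ge1$, where $\pi$ inside a cosine is the usual constant. The number $\rho=\int_0^1\sqrt{f_k}$ is less than one and does not depend on $k$. Put $f_0(t)=1+c\cos(2\pi t)$, with $0<c<\min\{\frac12,1-\rho^2\}$.

Let the prior give mass $2^{-k-1}$ to the law with density $f_k$, for $k\ge0$. By the Riemann–Lebesgue lemma, $\mathfrak p_0$ is in its weak support. The posterior weights are

$$
w_k(x)=\frac{g_k(x)}{\sum_lg_l(x)},\qquad g_k(x)=2^{-k}\prod_if_k(x_i).
$$

Since $\frac12\le f_k\le\frac32$ and $\sum_kk2^{-k}<\infty$, the symmetric map $x\mapsto(w_k(x))_k$ is Lipschitz from $[0,1]^n$ to $\ell^1$. Here $\mathbb W$ is bounded by the total variation distance, and $W(\mathfrak e_x,\mathfrak e_y)=n^{-1}\sum_i|x_i-y_i|$ for ordered samples. Hence (5) holds with some finite $L_n$. On the other hand,

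$$
\mathsf E\sqrt{1-w_0(\xi)}\le\sum_{k\ge1}\mathsf E\sqrt{\frac{g_k(\xi)}{g_0(\xi)}}\le\Big(\frac{\rho}{\sqrt{1-c}}\Big)^n\sum_{k\ge1}2^{-k/2}\to0.
$$

The posterior thus concentrates on the law with density $f_0$, which is not $\mathfrak p_0$. With $\delta_n=1/\{n(1+L_n)\}$, statement (S) would give a PCR tending to zero, so it fails.

## References

Boissard, E. and Le Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 539–563.

Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225. Journal version in *Ann. Inst. H. Poincaré Probab. Statist.*

Dolera, E., Favaro, S. and Mainini, E. (2020). A new approach to posterior contraction rates via Wasserstein dynamics. arXiv:2011.14425.

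Dolera, E., Favaro, S. and Mainini, E. (2024). Strong posterior contraction rates via Wasserstein dynamics. *Probab. Theory Related Fields* 189, 659–720.

Dolera, E. and Mainini, E. (2020). On uniform continuity of posterior distributions. *Statist. Probab. Lett.* 157, 108627.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* 34, 1386–1403.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

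Menicucci, M. C., Beraha, M., Favaro, S. and Lazzarini, R. (2026). Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data. arXiv:2606.26073.

Regazzini, E. and Sazonov, V. V. (2000). Approximation of laws of random probabilities by mixtures of Dirichlet distributions with applications to nonparametric Bayesian inference. *Theory Probab. Appl.* 45.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* 29, 687–714.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2620–2648.
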